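# Round Complexity of Non-Convex Federated Learning with Inexact Gradients, With or Without Client Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized federated learning, clients fit their private parameters only approximately, so the gradients they report carry an error $\delta$. For this setting, Wu et al. bound the squared gradient norm of FedPFT by a term of order $T^{-1/2}$ plus a floor $\delta^2$. We determine what is achievable under their assumptions. Suppose there are $N$ clients, $S$ of them active per round, with smoothness $L$, initial gap $\Delta$ and heterogeneity $\sigma$. Beyond an initial sweep over the clients, whose length we also determine, reaching gradient norm $\varepsilon$ takes
$$\frac{L\Delta}{\varepsilon^2}\Big(1+\frac1S\,\mu^{\,1+2^{-\Theta(\varepsilon^2/\delta^2)}}\Big)\ \text{ rounds},\qquad \mu=\min\{\sigma/\varepsilon,\sqrt N\}.$$
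The upper bound needs only random cohorts, two gradient calls per participant, and a first moment of the heterogeneity. The lower bound holds for all randomized algorithms and any number of local steps, even when the server selects and recalls clients at will. The bounds agree up to absolute constant factors in the number of rounds and in $\delta$.

## 1 Introduction

FedPFT [1] trains shared parameters $w$ while each client fits private prompts. The loss $F_i(w)$ of client $i$ is a minimum over prompts, so its gradient is available only up to an error $\delta$. With $R$ local steps and a step-size parameter $\hat\eta$, the main theorem of [1] bounds $\mathbf E\|\nabla F\|^2$ after $T$ rounds by
$$\mathcal O\Big(\frac{\Delta}{\hat\eta T}+\frac{2^{R/3}L^{1/3}(R\sigma^2+\delta^2)^{1/3}\Delta^{2/3}}{R^{1/3}T^{2/3}}+\sigma\sqrt{\frac{L\Delta(N/S-1)}{NT}}+\delta^2\Big).\tag{1}$$

When $\delta=0$, recursive variance reduction improves the $T^{-1/2}$ term. When $\delta>0$, every gradient difference in the recursion can add a new error. A finite population suggests a remedy: recall a client and subtract its stored answer, so that errors cancel. We show that **errors can be made to accumulate very slowly**, and that **no use of stored answers or client selection does better in the worst case**.

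This paper contributes the following.

- **A faster rate (Theorem 1).** For every $K\ge1$, at floor $\mathcal O(K\delta^2)$, the exponent $1/2$ in (1) becomes $2/(3+\eta)$, where $\eta=1/(2^K-1)$. These exponents are $1/2,\,3/5,\,7/11,\dots\to2/3$. For large $T$ the rate is $1/T$.
- **A matching lower bound (Theorem 2).** It covers finite populations and adaptive client selection. In particular, it applies to finite-sum optimization with inexact component gradients.
- **A correction (Remark 2).** The theorem of [1] assumes a first moment of the heterogeneity, but its proof uses a second. Under the first moment, (1) is false. We treat both readings.

## 2 Related Work

**Local and biased gradient methods.** Rates of order $T^{-1/2}$ without the factor $2^{R/3}$ are known for FedAvg [2] and for partial personalization [3]. Biased SGD has this rate with floor $\mathcal O(\delta^2)$ [4]. Limits of biased derivative oracles in stochastic optimization are studied in [5].

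**Variance-reduced methods.** With exact gradients and bounded variance, SPIDER [6] and PAGE [7] have leading cost $\mu L\Delta/\varepsilon^2$. Federated counterparts appear in [8, 9], and [10] combines variance reduction with clipping for heavy tails. Remark 6.1 of [11] observes that biased errors accumulate in the SPIDER recursion, without claiming that this is unavoidable.

The closest algorithm to ours is nested variance reduction [12]. We borrow its doubly exponential time scales, and our case $K=2$ has the exponent of SCSG [13]. Adding the errors of $K$ nested levels by the triangle inequality gives a floor $K^2\delta^2$. We obtain $K\delta^2$ by placing the levels in different frequency bands, as in Littlewood–Paley theory. We also use the gradient table of SAGA [14].

**Lower bounds.** Chains of hidden random directions come from [15, 16]. The closest lower bound is that of Peng, Tang and Jia [17], who prove $\Omega(N+\sqrt N L\Delta/\varepsilon^2)$ for exact, individually smooth finite sums and list noisy oracles as open. Their idea of hiding a direction weakly in every component underlies our construction, and our case $\delta=0$ is a federated version of their result. The nesting of hidden directions and the muting of recalled clients are what we add. Muting is related to the encoding of a training sample in the iterate in [18].

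## 3 Methodology

### 3.1 Problem Formulation

Let $F=\mathbf E_iF_i$, where $\mathbf E_i$ averages over $N$ clients. The starting point $x_0$ satisfies $F(x_0)-\inf F\le\Delta$. We keep the three assumptions of [1].

**Assumption 1.** Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2.** $\mathbf E_i\|\nabla F_i(w)-\nabla F(w)\|\le\sigma$ for all $w$.

**Assumption 3.** Every oracle answer $g_i(w)$ satisfies $\|g_i(w)-\nabla F_i(w)\|\le\delta$. The error may depend on the instance and the whole past, so repeated queries may get different answers.

**Assumption 2′** denotes the stronger condition $\mathbf E_i\|\nabla F_i(w)-\nabla F(w)\|^2\le\sigma^2$.

In each round the server sends arbitrary messages to a cohort of $S$ clients. Each member separately makes at most $R<\infty$ adaptive oracle calls and replies. Cohorts are either *sampled* uniformly and independently, or *chosen* by the server using the past. With chosen cohorts we allow $\sigma=\infty$.

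Let $T^*(\varepsilon)$ be the least number of rounds in which some randomized algorithm guarantees $\mathbf E\|\nabla F(\hat w)\|^2\le\varepsilon^2$ for every instance and oracle, in every dimension. The letters $c,C$ and the signs $\lesssim,\gtrsim$ refer to absolute constants.

### 3.2 Framework: Workflow Overview

Fix $K\ge1$ and $\varepsilon$ with $K\delta^2\le\varepsilon^2$, and put $\eta=1/(2^K-1)$. Replacing $F_i(w)$ by $L\varepsilon^{-2}F_i(\varepsilon w/L)$, we take $L=\varepsilon=1$. We may also assume $\sigma\ge2$.

Let $\mu=\min\{\sigma,\sqrt N\}$. In the variant for Assumption 2′, let $\mu=\sigma$ and skip step 1. Let $\Lambda$ be the least power of two that is at least $\max\{8,\mu\}$.

1. **Sweep.** Query clients at $x_0$, using $\lceil C(N/S)\log\sigma\rceil$ sampled cohorts or $\lceil N/S\rceil$ chosen cohorts that cover everyone. Store one answer $h_i$ for each client seen. For the others, let $h_i$ be the mean of the stored answers.
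2. **Anchor.** In epoch $j=0,\dots,\lceil\Delta/\Lambda\rceil-1$, compute an estimate $V_j$ of $\nabla F(x_j)$.
3. **Walk.** Set $w_s=x_j$ for $s\le1$. For $t=1,\dots,\Lambda$, compute an estimate $\hat y(t)$ of $y(t)=\nabla F(w_t)-\nabla F(x_j)$, and put
$$v_t=V_j+\hat y(t),\qquad w_{t+1}=w_t-v_t/\|v_t\|.$$
There is no move if $v_t=0$. The epoch ends with $x_{j+1}=w_{\Lambda+1}$.
4. **Output.** Among all steps of all epochs, take the half (rounded up) with the smallest $\|v_t\|$. Return the iterate of a uniformly random one.

After the sweep, all cohorts are sampled. We list each cohort in random order, and a *batch* is a prescribed set of positions in these lists.

### 3.3 Anchor Module

Epoch $j$ draws a batch of size $\Lambda^2$. Write $\hat{\mathbf E}_j$ for the mean over it.

**(A) Under Assumption 2′,** let $V_j=\hat{\mathbf E}_j\,g_i(x_j)$.

**(B) If $\sigma>\sqrt N$,** let $V_j=\mathbf E_ih_i+\hat{\mathbf E}_j[g_i(x_j)-h_i]$. Then overwrite $h_i$ with the new answer for each batch member.

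**(C) If $\sigma\le\sqrt N$,** the batch of epoch $j\ge1$ answers at both $x_j$ and $x_{j-1}$. With the soft thresholds $\phi_l(u)=(1-4l\Lambda/\|u\|)_+\,u$, let
$$V_j=\mathbf E_i\phi_j(h_i)+\sum_{l=0}^{j-1}\hat{\mathbf E}_{j-l}\big[\phi_l(g_i(x_{j-l}))-\phi_{l+1}(g_i(x_{j-l-1}))\big].\tag{2}$$

### 3.4 Filter Module

Write $\Lambda=2^n$, $a=\lceil\eta n\rceil$ and $n_j=a(2^j-1)+j$. Let $J\le K$ be the first index with $n_J\ge n$. Define
$$\lambda_{J-j}=2^{\max\{n-n_j,0\}}\quad(0\le j\le J),\qquad\lambda_{J+1}=\Lambda.$$
Thus $1=\lambda_0<\dots<\lambda_J=\Lambda$. Since $n_{j+1}-2n_j=a+1-j$,
$$m_k:=\lambda_{k+1}^2/\lambda_k\lesssim2^{-(J-k)}\Lambda^{1+\eta}\qquad(0\le k\le J).\tag{3}$$

Let $A_k$ be the moving average of a sequence over the lags $0,\dots,\lambda_k-1$. Define the causal filters
$$H_k=A_k(2I-A_k-A_{k+1})\quad(k<J),\qquad H_J=2A_J-A_J^2.$$

At step $s$, level $k$ uses a fresh batch of size $b_k=\lceil2^{(J-k)/2}m_k\rceil$. For $k<J$, each member draws $l$ uniformly from $\{0,\lambda_k,\dots,\lambda_{k+1}-\lambda_k\}$ and returns $g_i(w_s)-g_i(w_{s-l})$. For $k=J$, it returns $g_i(w_s)-g_i(x_j)$.

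Let $\hat d_k(s)$ be the batch mean, with $\hat d_k(s)=0$ for $s\le0$. The estimate is
$$\hat y=\sum_{k=0}^JH_k\hat d_k.$$
By (3), $\sum_kb_k\lesssim\Lambda^{1+\eta}$, so one step takes $\mathcal O(1+\Lambda^{1+\eta}/S)$ rounds.

## 4 Theoretical Analysis: Upper Bound

### 4.1 Propositions

The first fact is standard for sampling without replacement.

**Proposition 1 (Batch variance).** Let vectors $X_i$ be fixed before a batch of size $b$ is drawn, apart from fresh independent randomness at each position. Their batch mean is conditionally unbiased, with variance at most $\mathbf E\|X_i\|^2/b$ for a uniform $i$.

**Proposition 2 (Almost orthogonality).** For finitely supported vector sequences $e_0,\dots,e_J$,
$$\sum_t\Big\|\sum_k(H_ke_k)(t)\Big\|^2\lesssim\sum_k\sum_s\|e_k(s)\|^2.$$
Moreover, the kernel of $H_k$ has squared $\ell^2$ norm at most $16/\lambda_k$.

*Proof.* For $|\omega|\le\pi$, the frequency responses satisfy $|A_k(\omega)|\le\min\{1,\pi/(\lambda_k|\omega|)\}$ and $|1-A_k(\omega)|\le\lambda_k|\omega|$. Hence $|H_J(\omega)|\le3$, and for $k<J$,
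$$|H_k(\omega)|\lesssim\min\{1,\ (\lambda_k|\omega|)^{-1},\ \lambda_{k+1}|\omega|\}.$$
The indices with $\lambda_k|\omega|\ge1$ contribute a geometric series, as do those with $\lambda_{k+1}|\omega|\le1$. At most one index $k<J$ remains. So $\sum_k|H_k(\omega)|^2\lesssim1$, and Parseval's identity with Cauchy–Schwarz gives the first claim.

For the second, the kernel of $A_k$ has $\ell^2$ norm $\lambda_k^{-1/2}$, and the other factor of $H_k$ has $\ell^1$ norm at most $4$. ∎

### 4.2 Lemmas

**Lemma 1 (Filter error).** In every epoch, $\Lambda^{-1}\sum_{t=1}^\Lambda\mathbf E\|\hat y(t)-y(t)\|^2\lesssim1$.

*Proof.* Let $D_k$ average over the lags $0,\lambda_k,\dots,\lambda_{k+1}-\lambda_k$, so that $A_{k+1}=A_kD_k$. Put $B_k=2A_k-A_k^2$. Then $B_0=I$ and $B_k-B_{k+1}=H_k(I-D_k)$. Therefore
$$y=\sum_{k=0}^JH_kd_k,\qquad d_k=(I-D_k)y\ \ (k<J),\quad d_J=y.$$
All the $d_k$ vanish for $s\le0$.

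Write $\hat d_k=d_k+M_k+e_k$, where $M_k$ is the sampling error of the exact differences and $\|e_k(s)\|\le2\delta$. By Proposition 1, $M_k$ is a martingale difference sequence with $\mathbf E\|M_k(s)\|^2\le\lambda_{k+1}^2/b_k$. Thus
$$\mathbf E\|(H_kM_k)(t)\|^2\le16m_k/b_k\le16\cdot2^{-(J-k)/2}.$$
Minkowski's inequality sums these contributions to $\mathcal O(1)$. By Proposition 2, the $e_k$ contribute $\mathcal O((J+1)\delta^2)=\mathcal O(1)$ to the time average on every sample path. ∎

**Lemma 2 (Sweep error).** After the sweep, $\rho_i=\|h_i-\nabla F_i(x_0)\|$ satisfies $\mathbf E(\mathbf E_i\rho_i)^2\lesssim1$. Consequently $\mathbf E\,\mathbf E_i\rho_i^2\lesssim N$.

*Proof.* For chosen cohorts, $\rho_i\le1$. For $T_0$ sampled cohorts, each client is missed with probability at most $e^{-ST_0/N}\le\sigma^{-2}$.

A union bound over subsets shows that fewer than $N/2$ clients are seen with probability at most $2^{N-ST_0}\le(N\sigma)^{-2}$. On that event $\mathbf E_i\rho_i\lesssim N\sigma$.

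Otherwise the mean stored answer is within $2\sigma+1\le3\sigma$ of $\nabla F(x_0)$. Then $\mathbf E_i\rho_i\le1+Z$, where
$$Z=\mathbf E_i\,\mathbf 1\{i\text{ missed}\}\big(\|\nabla F_i(x_0)-\nabla F(x_0)\|+3\sigma\big).$$
Since $Z\le4\sigma$ and $\mathbf EZ\le4/\sigma$, we have $\mathbf EZ^2\le16$. Finally, $\mathbf E_i\rho_i^2\le N(\mathbf E_i\rho_i)^2$. ∎

**Lemma 3 (Anchor error).** Let $G_j=\|\nabla F(x_j)\|/\Lambda$. There are random variables $\zeta_j\ge0$ with
$$\|V_j-\nabla F(x_j)\|\le\zeta_j+2G_j,\qquad\mathbf E\zeta_j^2\lesssim1+\mathbf EG_j.$$

*Proof.* Case (A) follows from Proposition 1, applied to $\nabla F_i-\nabla F$.

In case (B), $\Lambda^2\ge N$, so a batch misses a given client with probability at most $1/e$. The age $\tau_i$ of $h_i$, counted in epochs, therefore has $\mathbf E\tau_i^2\lesssim1$. Also $\|\nabla F_i(x_j)-h_i\|\le\rho_i+1+\Lambda\tau_i$. Proposition 1 and Lemma 2 bound the mean squared error by $\mathcal O(1+(N+\Lambda^2)/\Lambda^2)=\mathcal O(1)$.

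In case (C), formula (2) telescopes to $\nabla F(x_j)$ when gradients and means are exact. Each $\phi_l$ is $1$-Lipschitz and $\|\phi_l-\phi_{l+1}\|\le4\Lambda$, so each exact bracket has norm at most $5\Lambda$.

Call client $i$ *active at lag $l$* if $l=0$ or $\|\nabla F_i(x_{j-l})\|>2l\Lambda$. This is decided before batch $j-l$ is drawn. For an inactive client, both the exact and the inexact bracket vanish. Activity at lag $l\ge1$ forces $\|\nabla F_i(x_j)\|>l\Lambda$. Hence the fractions $f_l$ of active clients satisfy
$$\sum_lf_l\le1+\mathbf E_i\|\nabla F_i(x_j)\|/\Lambda\le2+G_j.$$

Let $M$ be the total sampling error of the exact brackets. Let $M'=\sum_l(\hat f_l-f_l)$, where $\hat f_l$ is the active fraction of batch $j-l$. Both are sums of martingale differences, and Proposition 1 gives $\mathbf E\|M\|^2+\mathbf E|M'|^2\lesssim\mathbf E\sum_lf_l$.

Oracle errors change the sum in (2) by at most $2\sum_l\hat f_l\le4+2G_j+2|M'|$. The first term of (2) is off by at most $\mathbf E_i\rho_i$. Take $\zeta_j=\|M\|+2|M'|+4+\mathbf E_i\rho_i$. ∎

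### 4.3 Theorem and Discussion

**Theorem 1 (Upper bound).** Let $R\ge2$, $K\ge1$, $K\delta^2\le\varepsilon^2$ and $\eta=1/(2^K-1)$. Under Assumptions 1–3, the method achieves $\mathbf E\|\nabla F(\hat w)\|^2\lesssim\varepsilon^2$ in
$$T\lesssim T_0+\Big(1+\mu+\frac{L\Delta}{\varepsilon^2}\Big)\Big(1+\frac{\mu^{1+\eta}}S\Big),\qquad\mu=\min\Big\{\frac\sigma\varepsilon,\sqrt N\Big\},$$
rounds. Here $T_0=(N/S)\log(2+\sigma/\varepsilon)$ for sampled cohorts and $T_0=N/S$ for chosen cohorts. Under Assumption 2′, the bound also holds with $T_0=0$ and $\mu=\sigma/\varepsilon$.

*Proof.* The round count follows from Section 3. Work in normalized units, and let a bar denote the average over all steps. There are at least $\Delta$ steps.

Within epoch $j$ we have $G_j\le1+\|\nabla F(w_t)\|/8$. Lemmas 1 and 3 therefore give variables $\xi_t\ge0$ with
$$\|v_t-\nabla F(w_t)\|\le\xi_t+\tfrac14\|\nabla F(w_t)\|,\qquad\mathbf E\,\overline{\xi^2}\lesssim1+\mathbf E\,\overline{\|\nabla F\|}.\tag{4}$$
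Smoothness gives
$$F(w_{t+1})\le F(w_t)-\|\nabla F(w_t)\|+2\|v_t-\nabla F(w_t)\|+\tfrac12.$$
Summing yields $\overline{\|\nabla F\|}\le3+4\bar\xi$. Thus the finite number $X=\mathbf E\,\overline{\xi^2}$ satisfies $X\lesssim1+\sqrt X$, so $X\lesssim1$.

By (4), $\overline{\|v\|}\lesssim1+\bar\xi$. The returned step $\hat t$ has $\|v_{\hat t}\|\le2\overline{\|v\|}$ and $\mathbf E\xi_{\hat t}^2\le2X$. The claim follows from $\|\nabla F(w_{\hat t})\|\le\frac43(\|v_{\hat t}\|+\xi_{\hat t})$. ∎

**Corollary 1 (Rates).** Let $\sigma^2\le L\Delta$ and let cohorts be sampled. For every $K$ and every $T\ge CN/S$, one can achieve
$$\mathbf E\|\nabla F(\hat w)\|^2\lesssim\frac{L\Delta}T+\min\Big\{\Big(\frac{L\Delta\sigma^{1+\eta}}{ST}\Big)^{\frac2{3+\eta}},\ \frac{L\Delta N^{\frac{1+\eta}2}}{ST}\Big\}+\sigma^2e^{-cST/N}+K\delta^2.$$
Under Assumption 2′, the bound with the first entry of the minimum holds for all $T\ge1$, without the exponential term.

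*Proof.* Let $\varepsilon^2$ be a large multiple of the right side. If $\varepsilon^2\ge L\Delta$, return $x_0$, since $\|\nabla F(x_0)\|^2\le2L\Delta$. Otherwise $1+\mu\lesssim L\Delta/\varepsilon^2$, and Theorem 1 uses at most $T$ rounds. ∎

## 5 Theoretical Analysis: Lower Bound

The hard instance keeps $K$ unknown directions in the gradient, which gives it norm of order $\sqrt K$. The oracle disguises each direction as client noise, and the $K$ errors needed for this telescope to $\mathcal O(1)$.

The disguise fails for a recalled client, whose noise is already known. To handle this, the oracle slightly tilts the directions it discloses. The tilt writes the set of recently contacted clients into the algorithm's queries. The fixed objective reads this set and moves the next unknown direction onto the other clients.

Auxiliary notation in this section is independent of Sections 3.2–4.

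### 5.1 Problem Setup

Fix $K\ge1$ and sizes $\lambda_1\le\dots\le\lambda_{K+1}=:\Lambda$ with integer ratios. We use two cases: the *flat* case, $K=1$ and $\lambda_1=\lambda_2$, and the *deep* case, $\lambda_{k+1}\ge2\lambda_k$ for all $k$. With $\mu=\min\{\sigma/\varepsilon,\sqrt N\}$ and a large constant $C_1$, assume
$$C_1K^6\Lambda\le\min\{\mu,\lambda_1^{3/2}\}.\tag{5}$$
Put $\gamma=\lambda_1^{-1/2}\le1/C_1$.

**Forest.** Take $n$ ordered roots, of level $K+1$. A node of level $k+1$ has $\lambda_{k+1}/\lambda_k$ ordered children, and the leaves have level $1$. A node $v$ of level $k$ has size $|v|=\lambda_k$. Call a node *clocked* if it is a root or is not a last child. Let $c(v)$ be the nearest clocked ancestor of $v$, possibly $v$ itself. The nodes $v$ and $c(v)$ have the same last leaf.

The variable consists of blocks in $\mathbb R^D$: a block $z_u$ of size $|u|$ for each clocked $u$, and a block $x_k$ of size $\lambda_k$ for each $1\le k\le K$. Write $y_u=z_u/|u|$. The starting point is $0$.

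**Random vectors.** Draw independently from $\mathcal N(0,I/D)$:

- $e_u$ for each clocked $u$;
- $g_{u,B}$ for each clocked non-root $u$ and each $B\subset[N]$ of size $\lfloor N/2\rfloor$;
- $\theta_v$ for each non-root $v$;
- $\xi_{i,p}$ for each client $i$ and non-leaf $p$.

Let $\mathcal G$ be the event that all these vectors have norms in $[0.99,1.01]$, each matrix $(g_{u,B})_B$ has operator norm at most $2$, and each $\|\mathbf E_i\xi_{i,p}\|\le2/\sqrt N$. Its probability tends to $1$ as $D\to\infty$. All deterministic bounds below are on $\mathcal G$.

**Cutoffs.** Fix the following smooth functions.

- $\chi:\mathbb R^D\to[0,1]$ has a fixed radial profile. It equals $1$ on $\|y\|\le2$ and $0$ on $\|y\|\ge3$. Put $q_a(y)=\chi(y)\langle a,y\rangle$.
- $\beta=\sin^2\varphi$, where $\varphi$ is nondecreasing, $0$ on $(-\infty,\frac14]$ and $\frac\pi2$ on $[\frac12,\infty)$.
- $\psi$ is nondecreasing, $0$ on $(-\infty,\frac18]$ and constant on $[1,\infty)$, with $\psi'\ge4$ on $[\frac14,\frac12]$. Hence $\psi(\frac12)\ge1$.

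**Clocks and muting.** Let $r_u=(\langle g_{u,B},y_u\rangle)_B$, with $r_u=0$ for roots. Let $r_{u,i}$ be its subvector indexed by the sets $B\ni i$. Define
$$t_u=q_{e_u}(y_u)+\gamma\chi(y_u)\|r_u\|\,\beta(20\|r_u\|/\gamma),\qquad m_{i,u}=\beta(20\|r_{u,i}\|/\gamma).$$
As a function of $y_u$, the second term of $t_u$ has value and gradient $\mathcal O(\gamma)$ and Hessian $\mathcal O(1)$. In particular $|t_u|\le4$. The derivative of $m_{i,u}$ of order $j\le2$ is $\mathcal O(\gamma^{-j})$.

Let $\varrho=N/\lceil N/2\rceil\le2$. For a first child $v$, put $\alpha_{i,v}=1$. For a child $v$ whose preceding sibling is $u$, put
$$\alpha_{i,v}=1-\varrho\,(m_{i,u}-\mathbf E_{i'}m_{i',u}).$$
Then $\mathbf E_i\alpha_{i,v}=1$ everywhere. If $m_{i,u}=\mathbf 1\{i\in B\}$ for all $i$, then $\alpha_{i,v}=\varrho\,\mathbf 1\{i\notin B\}$.

**Weights.** Give each clocked $u$ an independent bit, equal to $1$ with probability $\beta(t_u)$. The bits define a path. It starts at the first root with bit $0$, and is empty if there is none. From a node it moves to the first clocked child with bit $0$, or to the last child if there is none. Let $W_v$ be the probability that $v$ is on the path. This is a smooth deterministic function of the variables. Put $\Pi_k=\prod_{j=k+1}^K\chi(x_j/\lambda_j)$.

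**Objectives.** For $v$ of level $k\le K$, let $s_v=q_{\theta_v}(x_k/\lambda_k)$. With a large constant $C_0$, fixed before $C_1$, set $F_i=P+U_i+Q_i$, where
$$P=\sum_u(\|z_u\|-|u|)_+^2+\sum_{k=1}^K(\|x_k\|-\lambda_k)_+^2,$$
$$U_i=-C_0K^2\sum_u|u|\psi(t_u)-\sum_{k=1}^K\Pi_k\sum_{v\text{ of level }k}W_v\Big[\alpha_{i,v}\lambda_ks_v+K|c(v)|\psi(s_v)(4+t_{c(v)})\Big],$$
$$Q_i=\sum_{k=1}^K\Pi_k\sum_{p\text{ of level }k+1}W_p\,\lambda_{k+1}^2\,q_{\xi_{i,p}}(x_k/\lambda_{k+1}).$$
We call the two terms in the bracket the *signal* and the *push* of $v$. Pushes are nonnegative. The mean $U=\mathbf E_iU_i$ is obtained by setting every $\alpha_{i,v}$ to $1$.

**Schedule.** The leaves are *current* one after another, for $h$ rounds each. A node is current while one of its leaves is, and *finished* afterwards. Thus a node of level $k$ is current for $T_k=h\lambda_k/\lambda_1$ rounds, and the schedule lasts $T=nT_{K+1}$ rounds. We require
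$$\frac{4\big(S(T_k-1)+1\big)}{\lambda_{k+1}^2}\le10^{-3}\quad(k\le K),\qquad\text{and in the deep case}\quad ST_{K+1}\le\lfloor N/2\rfloor.\tag{6}$$

When a clocked non-root $u$ finishes, choose by a fixed rule a set $B_u$ of size $\lfloor N/2\rfloor$ containing every client contacted since the parent of $u$ became current. This is possible by (6). Put $\tilde e_u=e_u+\gamma g_{u,B_u}$, and put $\alpha^*_{i,v}=\varrho\,\mathbf 1\{i\notin B_u\}$ for the next sibling $v$. For roots let $\tilde e_u=e_u$, and for first children let $\alpha^*_{i,v}=1$.

**Surrogates.** In a given round, define $\hat F_i$ from $F_i$ as follows.

- Replace $t_u$ by $\tilde t_u=q_{\tilde e_u}(y_u)$ if $u$ is finished, and by $0$ otherwise. Nodes that are neither finished nor current then have weight $0$.
- Replace $\alpha$ by $\alpha^*$.
- Delete the pushes of unfinished nodes.

Let $v_k$ be the current node of level $k$. Define $\tilde F_i$ from $\hat F_i$ by deleting the signals of $v_1,\dots,v_K$ and replacing each $\xi_{i,v_{k+1}}$ by
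$$\xi_{i,v_{k+1}}-\alpha^*_{i,v_k}\theta_{v_k}/\lambda_{k+1}.\tag{7}$$
The only random vectors in $\tilde F_i$ are those in (7) and the vectors $\tilde e_u,\theta_v,\xi_{i,p}$ of finished nodes. We regard them as *disclosed* when client $i$ is contacted.

### 5.2 Propositions

**Proposition 3 (Smooth weights).** Take derivatives along any unit direction. Let $k'\in\{k,k+1\}$ and $\ell\le\lambda_{k'}$. Suppose that functions $f_v$, indexed by the nodes of level $k'$, satisfy $|f_v^{(j)}|\le M\ell^{-j}$ at a point for all $j\le j_0$, where $j_0\le2$. Then at that point
$$\Big|\Big(\Pi_k\sum_vW_vf_v\Big)^{(j_0)}\Big|\lesssim K^{j_0}M\ell^{-j_0}.$$

*Proof.* By the product rule, it suffices to show $\sum_v|W_v^{(j)}|\lesssim\lambda_{k'}^{-j}$. The events that $v$ is on the path are disjoint, and they depend only on bits of level at least $k'$.

Over those bits, form the unit vector $\Psi=\bigotimes_u(\cos\varphi_u,\sin\varphi_u)$, where $\varphi_u=\varphi(t_u)$. Its squared coordinates are the probabilities of the bit patterns. Hence
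$$\sum_v|W_v'|\le2\|\Psi'\|,\qquad\sum_v|W_v''|\le2\|\Psi'\|^2+2\|\Psi''\|.$$
Rotating different sets of tensor factors by $\pi/2$ gives orthonormal vectors. Therefore $\|\Psi'\|^2=\sum_u(\varphi_u')^2$ and $\|\Psi''\|\le\sum_u|\varphi_u''|+3\sum_u(\varphi_u')^2$. The $\varphi_u$ depend on separate blocks of size at least $\lambda_{k'}$, so both sums are $\mathcal O(\lambda_{k'}^{-2})$. ∎

### 5.3 Lemmas

**Lemma 4 (Regularity).** Each $F_i$ is $\mathcal O(K^3)$-smooth, and
$$\max_i\|\nabla F_i-\nabla F\|\lesssim K^2\Lambda,\qquad F(0)-\inf F\lesssim K^3n\Lambda.$$
Moreover, each block of $\nabla U$ has norm at most $\lambda_1$, and $\|\nabla\mathbf E_iQ_i\|\le\frac14$.

*Proof.* The function $P$ is a squared distance to a convex set, so it is $2$-smooth. The first sum in $U_i$ is separable. It has block gradients $\mathcal O(K^2)$, Hessian $\mathcal O(K^2/\lambda_1)$ and value $\mathcal O(K^3n\Lambda)$.

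For the other terms, apply Proposition 3 and sum over $k$. Up to constants, this gives the following bounds.

| Terms | $M$ | $\ell$ | Value | Gradient | Hessian |
|---|---|---|---|---|---|
| Signals | $\lambda_k$ | $\gamma\lambda_k$ | $K\Lambda$ | $K^2\sqrt{\lambda_1}$ | $K^3$ |
| Pushes | $K\Lambda$ | $\lambda_1$ | $K^2\Lambda$ | $K^3\Lambda/\lambda_1$ | $K^4\Lambda/\lambda_1^2$ |
| $Q_i$ | $\lambda_{k+1}^2$ | $\lambda_{k+1}$ | $K\Lambda^2$ | $K^2\Lambda$ | $K^3$ |

By linearity in $\xi$, the bounds for $\mathbf E_iQ_i$ gain a factor $2/\sqrt N$. Only the signals and $Q_i$ depend on $i$, and $F(0)=0$. All claims now follow from (5). ∎

**Lemma 5 (Large gradient).** If the last root $u$ has $t_u\le\frac14$, then $\|\nabla F\|\ge\sqrt K/4$.

*Proof.* By Lemma 4, it suffices to show $\|\nabla(P+U)\|\ge\sqrt K/2$. If some block has norm above twice its size, the gradient in that block has norm at least $2\lambda_1-\lambda_1\ge K$. So assume otherwise. Then every factor $\chi$ equals $1$ and has zero gradient, and we may differentiate $U$ as a function of the scalars $t_u$ and $s_v$.

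We use the following observation.

(∗) If $t_u\le\frac12$ and $\partial U/\partial t_u=-a|u|$ with $a>0$, then the $z_u$ block of $\nabla(P+U)$ has norm at least $a/2$.

Indeed, this block is $-ae+b\hat y$, where $e=\nabla_{y_u}t_u=e_u+\mathcal O(\gamma)$, $\hat y=y_u/\|y_u\|$ and $b\ge0$. We have $\|e\|\ge0.9$. If $b>0$, then $\|y_u\|>1$, and so $\langle e,\hat y\rangle\le0.6$. Minimizing over $b$ leaves a squared norm of at least $(0.81-0.36)a^2$.

*Case 1: some $t_u\in(\frac14,\frac12)$.* The second part of $U$ is minus the expected sum of the brackets along the path. Switching the bit of $u$ from $0$ to $1$ matters only if $u$ was on the path. The nodes removed are then $u$ and its descendants on the path. They have $|c(v)|\le|u|$, so their brackets total $\mathcal O(K^2|u|)$. Each of the at most $K$ brackets added is at least $-4|u|$. The explicit occurrences of $t_u$ in pushes contribute nonpositively to $\partial U/\partial t_u$. Thus, for large $C_0$,
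$$\partial U/\partial t_u\le-4C_0K^2|u|+\mathcal O(K^2|u|)\le-K|u|.$$
Now (∗) gives norm at least $K/2$.

*Case 2: no $t_u$ lies in $(\frac14,\frac12)$.* The path is deterministic and nonempty, and all $\nabla W_v$ vanish.

If a non-root $v$ on the path has $s_v\ge\frac12$, then $u=c(v)$ has $t_u\le\frac14$. The push of $v$ gives $\partial U/\partial t_u\le-K|u|$, and (∗) applies.

Otherwise, for each $k\le K$, the path node $v$ of level $k$ has $s_v<\frac12$, and $\nabla_{x_k}U=-a\theta_v$ with $a\ge1$. The computation behind (∗) gives norm at least $\frac12$ in each of the $K$ blocks $x_k$. ∎

Below, $o(1)$ denotes quantities that tend to $0$ in probability as $D\to\infty$ with all other parameters fixed, uniformly over algorithms.

**Lemma 6 (Hidden directions).** Run any algorithm for $T$ rounds with the answers $\nabla\tilde F_i$. Every query satisfies:

(a) $t_u=o(1)$ for each unfinished clocked $u$;

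(b) $s_v\le0.1+o(1)$ for each current non-root $v$;

(c) for each finished clocked non-root $u$ with $\|y_u\|\le3$, the $B_u$ coordinate of $r_u$ is $\gamma\langle\tilde e_u,y_u\rangle/(1+\gamma^2)+o(1)$, and the other coordinates are $o(1)$.

The output satisfies (a) for the last root.

*Proof.* There are at most $TSR$ queries, so it suffices to treat one. Condition on the coins of the algorithm and of any cohort sampling, on the disclosures of earlier rounds, and on those of the querying client. These determine the query.

Each disclosure is a linear combination of the Gaussian vectors, with scalar coefficients determined by the past. By successive Gaussian conditioning, each vector $X$ is conditionally Gaussian with covariance at most $I/D$. So $\langle X,y\rangle=\langle\bar X,y\rangle+o(1)$ for any determined $y$ with $\|y\|\le3$, where $\bar X$ is the conditional mean.

Vectors that occur in no disclosure have mean $0$. Once $\tilde e_u$ is disclosed, $g_{u,B_u}$ has mean $\gamma\tilde e_u/(1+\gamma^2)$. This proves (a) and (c). Conditioning on all disclosures proves the claim about the output.

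For (b), let $v$ have level $k$ and parent $p$. So far $\theta_v$ occurs only in vectors (7) with $\alpha^*_{i,v}\ne0$. Such a client $i$ was not contacted during $p$ before $v$ became current. Hence $\xi_{i,p}$ occurs in no other disclosed vector.

The conditional covariance of $\theta_v$ is therefore $I/(D(1+\kappa))$, where $\kappa=\sum_i(\alpha^*_{i,v})^2/\lambda_{k+1}^2$. The sum has at most $S(T_k-1)+1$ terms, so $\kappa\le10^{-3}$ by (6). Expanding $\|\theta_v\|^2$ around its conditional mean gives
$$1+o(1)=\|\bar\theta_v\|^2+\frac1{1+\kappa}+o(1).$$
Thus $s_v\le3\sqrt\kappa+o(1)\le0.1+o(1)$. ∎

**Lemma 7 (Oracle error).** There is an absolute constant $C_2$ such that, with probability tending to $1$, every query of that run satisfies $\|\nabla\tilde F_i-\nabla F_i\|\le C_2$. In the flat case the error is $0$.

*Proof.* **From $F_i$ to $\hat F_i$.** By Lemma 6(a), $\beta(t_u)$ and $\psi(t_u)$ vanish near the query for unfinished $u$. So do the weights of nodes that are neither finished nor current. By Lemma 6(b), the current pushes also vanish near the query. The remaining pushes involve only finished clocks. In the flat case this proves that $F_i=\hat F_i$ near the query.

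In the deep case, consider a finished clocked non-root $u$ with next sibling $v$.

- If $\|y_u\|>3$, then $t_u=\tilde t_u=0$ and $W_v=0$ near the query.
- Suppose $\|y_u\|\le3$ and $\langle\tilde e_u,y_u\rangle\ge\frac1{16}$. By Lemma 6(c), the $B_u$ coordinate of $r_u$ exceeds $\gamma/20$ and the others are $o(1)$. So $\alpha_{i,v}=\alpha^*_{i,v}$ near the query, and $t_u-\tilde t_u$ has value and gradient $o(1)$. The number of nodes does not depend on $D$, so these replacements change the full gradient by $o(1)$.
- Otherwise $t_u$ and $\tilde t_u$ are both below $\frac18$, so $W_v=0$ near the query. The replacement affects only the factors $4+t_u$ in pushes, whose values and $y_u$-gradients change by $\mathcal O(\gamma)$.

By Proposition 3 and (5), all replacements of the third kind together change the gradient by $\mathcal O(\gamma K^3\Lambda/\lambda_1)\le1$.

**From $\hat F_i$ to $\tilde F_i$.** Using the weights of $\hat F_i$, put
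$$a_k=\Pi_{k-1}W_{v_k}\quad(k\le K+1),\qquad b_k=a_{k+1}\chi(x_k/\lambda_{k+1})\quad(k\le K).$$
By (7),
$$\tilde F_i-\hat F_i=\sum_{k=1}^K\alpha^*_{i,v_k}(a_k-b_k)\langle\theta_{v_k},x_k\rangle.$$
In the flat case $a_1=b_1$, and we are done. In the deep case $0\le a_k\le b_k\le a_{k+1}\le1$, and we split the gradient into two parts.

In the first part, the derivative falls on $\langle\theta_{v_k},x_k\rangle$ or on $\chi(x_k/\lambda_{k+1})$. The latter has nonzero gradient only where $a_k=0$. So level $k$ contributes $\mathcal O(a_{k+1}-a_k)$, and the sum telescopes to $\mathcal O(1)$.

The second part has the form $\sum_{k\le K+1}\nu_k\nabla a_k$, where $|\nu_k|\lesssim\lambda_k$ wherever $\nabla a_k\ne0$. Each $a_k$ is an initial product of a single list $f_1,f_2,\dots$ of factors $\beta(\tilde t_u)$ and $\chi(x_j/\lambda_j)$, ordered by decreasing level.

Each $f_m$ takes values in $[0,1]$ and depends on its own block, of some size $\ell_m$. Its Hessian is $\mathcal O(\ell_m^{-2})$, so $\ell_m^2\|\nabla f_m\|^2\lesssim1-f_m$. It occurs in $a_k$ only if $\lambda_k\le\ell_m$, and these $\lambda_k$ sum to at most $2\ell_m$. Summing squared norms over blocks gives
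$$\Big\|\sum_k\nu_k\nabla a_k\Big\|^2\lesssim\sum_m(1-f_m)\prod_{m'<m}f_{m'}\le1.\qquad∎$$

### 5.4 Theorem and Discussion

**Theorem 2 (Lower bound).** Let $\delta\le\varepsilon$ and $C\le\mu\le L\Delta/\varepsilon^2$, and let $R$ be any finite number. Under Assumptions 1–3,
$$T^*(\varepsilon)\gtrsim T_0'+\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\mu^{1+\eta'}}S\Big),\qquad\eta'=2^{-C\varepsilon^2/\delta^2},$$
where $\eta'=0$ if $\delta=0$. Here $T_0'=N/S$ for chosen cohorts. For sampled cohorts, $T_0'=(N/S)\log(\sigma_0/\varepsilon)$ with $\sigma_0=\min\{\sigma,\sqrt{L\Delta}\}$.

*Proof.* **Step 1: scaling.** Let $L_0=\mathcal O(K^3)$ be the smoothness bound of Lemma 4, and put $g=5\varepsilon/\sqrt K$. Use the objectives
$$\frac{g^2L_0}LF_i\Big(\frac{Lw}{gL_0}\Big),\qquad n=\Big\lfloor\frac{L\Delta}{C_1K^6\varepsilon^2\Lambda}\Big\rfloor\ge1.$$
Gradients are multiplied by $g$. By Lemma 4 and (5), Assumptions 1 and 2 and the gap bound hold.

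The oracle returns the scaled surrogate gradient whenever it is within $\delta$ of the true gradient. Otherwise it returns the true gradient. This rule uses only the past and satisfies Assumption 3.

Suppose we are in the flat case, or that $C_2g\le\delta$. By Lemmas 5–7, for large $D$ the following hold together with probability at least $0.9$: the event $\mathcal G$ occurs, the run coincides with the surrogate run, and the output has gradient norm at least $5\varepsilon/4$.

By averaging, some fixed instance in $\mathcal G$ has $\mathbf E\|\nabla F(\hat w)\|^2>\varepsilon^2$. So whenever (5) and (6) hold,
$$T^*(\varepsilon)>nT_{K+1}\gtrsim\frac{L\Delta}{K^6\varepsilon^2}\cdot\frac h{\lambda_1}.\tag{8}$$

**Step 2: the flat case.** Take $\lambda_1=\lambda_2=\lambda\in[C_1^2,\mu/C_1]$ and $h=1+\lfloor10^{-4}\lambda^2/S\rfloor$. Conditions (5) and (6) hold. Using both endpoints for $\lambda$ in (8) gives, for every $\delta\ge0$,
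$$T^*(\varepsilon)\gtrsim\frac{L\Delta}{\varepsilon^2}\Big(1+\frac\mu S\Big).\tag{9}$$

**Step 3: the deep case.** Let $\delta>0$ and $K=\lceil25C_2^2\varepsilon^2/\delta^2\rceil$, so that $C_2g\le\delta$. It suffices to obtain the exponent $9^{-K-1}\ge\eta'$. Let $\nu$ be the largest power of two with $\nu\le\mu$. Let $\Gamma$ be the largest power of two with $\Gamma^{3^{K+1}}\le\nu^{1/3}$.

If $\Gamma<C_1K^{12}$, then $3^{-K-1}\log\mu\lesssim1+\log K$. So $\mu^{9^{-K-1}}\lesssim1$, and (9) suffices.

Assume now $\Gamma\ge C_1K^{12}$. Maximality of $\Gamma$ gives $\sqrt\Gamma\gtrsim\mu^{9^{-K-1}}$. If $S>\Gamma\nu$, then (9) again suffices. Otherwise set
$$\lambda_k=\nu\,\Gamma^{-3^{K+2-k}},\qquad h=\lfloor\Gamma\nu\lambda_1/S\rfloor\ge1.$$
Then $\Lambda=\nu/\Gamma^3$ and $\lambda_1^{3/2}\ge\nu$, which gives (5). Also $ST_k\le\Gamma\nu\lambda_k$. Hence, for $k\le K$,
$$\frac{ST_k}{\lambda_{k+1}^2}\le\Gamma^{1-3^{K+1-k}}\le\Gamma^{-2},\qquad ST_{K+1}\le\frac{\nu^2}{\Gamma^2}\le\frac N{\Gamma^2}.$$
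This gives (6). By (8),
$$T^*(\varepsilon)\gtrsim\frac{L\Delta}{\varepsilon^2}\cdot\frac{\Gamma\nu}{K^6S}\gtrsim\frac{L\Delta}{\varepsilon^2}\cdot\frac{\mu\sqrt\Gamma}S.$$

**Step 4: the sweep.** Work on the real line with exact answers, starting at $0$. Let $F_i(w)=Lw^2/2$, except that one uniformly random client has an additional term $\pm N\sigma_0w/2$ with a random sign. The heterogeneity in Assumption 2 is $(N-1)\sigma_0/N$, and the gap is $\sigma_0^2/(8L)\le\Delta$.

If the special client is never contacted, the output is independent of the sign. Therefore
$$\mathbf E|F'(\hat w)|^2\ge\frac{\sigma_0^2}4\Pr(\text{never contacted}).\tag{10}$$
This probability is at least $1-ST/N$ for chosen cohorts, and equals $(1-S/N)^T$ for sampled cohorts. Since $\sigma_0/\varepsilon\ge\sqrt\mu$ is large, we get $T^*\gtrsim T_0'$, except possibly for sampled cohorts with $S>N/2$. In that case $T_0'\lesssim L\Delta/\varepsilon^2$, and (9) applies. ∎

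**Corollary 2 (Round complexity).** Let $R\ge2$, $\varepsilon\ge C\delta$ and $C\le\mu\le L\Delta/\varepsilon^2$. For sampled cohorts, assume also $\sigma^2\le L\Delta$. With $T_0$ as in Theorem 1, put
$$\mathcal T(\eta)=T_0+\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\mu^{1+\eta}}S\Big).$$
Then
$$\mathcal T\big(2^{-C\varepsilon^2/\delta^2}\big)\lesssim T^*(\varepsilon)\lesssim\mathcal T\big(2^{-c\varepsilon^2/\delta^2}\big).$$

*Proof.* The lower bound is Theorem 2. For the upper bound, apply Theorem 1 at a small constant multiple $\varepsilon_0$ of $\varepsilon$, with $K=\lfloor\varepsilon_0^2/\delta^2\rfloor\ge2$. If $\delta=0$, take any $K\ge1+\log_2\log_2\mu$. ∎

**Remark 1.** Suppose that $S\le\mu$ and that $T_0\le\mu L\Delta/(S\varepsilon^2)$. As $\mu\to\infty$, the smallest $\varepsilon^2$ reachable at the cost of exact-gradient methods is of order $\delta^2\log\log\mu$. At any fixed ratio $\varepsilon/\delta$, the extra cost is a positive power of $\mu$.

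**Remark 2.** Take $S=1$, $\delta=0$ and $T=N/2$. Let $N\to\infty$ with $L,\Delta,\sigma,R$ fixed and $\hat\eta>0$. The bound (1) tends to $0$, while (10) stays at least $\sigma_0^2/8$. So (1) cannot hold under Assumption 2 alone.

**Remark 3.** The forest instances bound the heterogeneity of every client. The second term of Theorem 2 therefore also holds under Assumption 2′. It matches the sweep-free variant of Theorem 1 when $\sigma/\varepsilon\le\sqrt N$.

## 6 Comparison with SOTA Methods

The table lists the leading number of client contacts, in units of $L\Delta/\varepsilon^2$, without start-up costs.

| Result | Contacts | Heterogeneity | Gradient error |
|---|---|---|---|
| FedPFT [1], biased SGD [4] | $\mathcal O(\sigma^2/\varepsilon^2)$ | second moment | $\delta\lesssim\varepsilon$ |
| Recursive variance reduction [6, 7] | $\mathcal O(\mu)$ | second moment | none |
| Lower bound [17] | $\Omega(\sqrt N)$ | unrestricted | none |
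| **Theorem 1** | $\mathcal O\big(\mu^{1+2^{-c\varepsilon^2/\delta^2}}\big)$ | first moment | $\delta\lesssim\varepsilon$ |
| **Theorem 2** | $\Omega\big(\mu^{1+2^{-C\varepsilon^2/\delta^2}}\big)$ | even if uniformly bounded | $\delta\le\varepsilon$ |

Chosen cohorts with $S=1$ and $\sigma=\infty$ give the incremental gradient model for finite sums. In the range of Corollary 2, its complexity with inexact gradients is
$$N+N^{\frac12+2^{-\Theta(\varepsilon^2/\delta^2)}}\,\frac{L\Delta}{\varepsilon^2}.$$

## 7 Conclusion

Under the assumptions of the FedPFT theorem, the exponent of the round complexity is governed by $\varepsilon^2/\delta^2$. Two gradient calls per participant and random cohorts attain the optimal trade-off. In the range of Corollary 2, additional local steps do not improve it, and client selection shortens only the initial sweep.

**Limitations and future work.** Theorem 1 concerns a new update rule, not FedPFT's local training, and the rule needs to know the problem parameters. We count rounds and oracle calls, not memory or message length. The constants $c$ and $C$ in the top exponent differ. The lower bound uses a very large dimension and errors coordinated across clients, so more restricted error models may allow better rates.
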